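\documentclass[onecolumn,10pt]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{defn}{Definition}

\begin{document}

\title{Monostability bounds for droop-controlled inverters in loaded, lossless power grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A meshed power grid can have stable states other than its intended operating point. We give conditions that exclude all of them for conventional droop control with coupled angle and voltage dynamics. The network is lossless, has no capacitive shunts, and may have any size and topology. The conditions involve only the operating point, whose line angles must be below $90^\circ$. First, if its voltages lie between $1/2$ and $4/3$ of their no-load values and an explicit loading index is at most $\gamma_0<1$, it is the only stable state once a short-circuit ratio exceeds a constant depending on $\gamma_0$ alone. The limit $1$ cannot be raised. Second, for a local loading $\varepsilon\le1/20$, it is the only stable state if the algebraic connectivity, weighted by the reactive droop gains, is at least $10$ or exceeds $2+C\varepsilon$, with an absolute constant $C$. The number $2$ cannot be lowered. In both cases almost every trajectory with bounded phase differences converges to the operating point. Convergence is almost global without active power transfer and, in generic networks, for sufficiently small transfer.
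\end{abstract}

\maketitle

\section{Introduction}

After a fault or a black start, an inverter-based grid should return to its intended operating point. For droop control, the response to \emph{small} disturbances is well understood. Building on Schiffer \textit{et al.}~\cite{Schiffer14}, B\"ottcher, Rydin Gorj\~ao and Witthaut~\cite{BRW} obtained upper bounds on the reactive droop gains and lower bounds on the algebraic connectivity that make a given fixed point stable. Decentralized criteria~\cite{Niehues} and an exact criterion~\cite{Bacic} followed. These tests examine one fixed point at a time. They do not exclude other stable states, such as the loop flows that occur in meshed grids at fixed voltage~\cite{Coletta,Manik}.

The global stability results for conventional droop control that we know of keep the voltage amplitudes fixed; see Ref.~\cite{Schiffer19} for radial grids and the discussion in Ref.~\cite{He}. At fixed amplitude and without load, competing stable states are also excluded on dense graphs and expanders~\cite{Ling,Abdalla}. Spectral conditions for arbitrary topologies are available for dispatchable virtual oscillators~\cite{Colombino,He} and Stuart--Landau oscillators~\cite{PPR}. There, strong coupling contracts the dynamics onto the synchronous subspace. This mechanism is absent in conventional droop control, where loop-flow states exist at every coupling strength.

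In this article we show that the voltage dynamics of a strong, lossless grid makes all competing fixed points \emph{unstable}. No assumption is made on their angles, voltages or winding numbers, and no constant depends on the size or topology of the network. Theorem~\ref{thm:load} covers operating points in a wide voltage band, up to any fixed margin from the loading limit. Theorem~\ref{thm:two} covers moderate loading. It shows that the \emph{product} of the two quantities studied in Ref.~\cite{BRW}, droop gain and connectivity, controls uniqueness, and that its worst-case critical value tends to $2$ as the loading vanishes. Theorem~\ref{thm:dyn} gives the consequences for trajectories.

The main tool is an inequality that compares a stable fixed point with the operating point. We obtain it by summing the second variation over a family of test vectors. This device goes back to Lawson and Simons~\cite{LS} and has been used for Ginzburg--Landau~\cite{Cheng} and Kuramoto~\cite{Ling} energies. The difficulty here is that the steady-state current of an inverter diverges as its voltage tends to zero, so an arbitrarily small part of the grid can exert a large force on the rest.

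Section~\ref{sec:model} describes the model. Section~\ref{sec:examples} solves two networks that limit any general result. Section~\ref{sec:compare} derives the comparison inequality, Sec.~\ref{sec:main} proves the monostability conditions, and Sec.~\ref{sec:dyn} treats convergence.

\section{Model of the inverter network}\label{sec:model}

\subsection{Equations of motion}

We use the model of Refs.~\cite{Schiffer14,BRW}. Inverter $j\in\{1,\dots,N\}$, $N\ge2$, has voltage $V_j=E_je^{i\delta_j}$ with $E_j>0$ and obeys
\begin{equation}\label{eq:eom}
\dot\delta_j=\omega_j,\qquad
\tau_j\dot\omega_j=-\omega_j-\kappa_j(P_j^{\rm el}-P_j),\qquad
\tau_j\dot E_j=E_j^{\rm nl}-E_j-\chi_jQ_j^{\rm el}.
\end{equation}
The constants $\tau_j,\kappa_j,\chi_j$ and the no-load voltages $E_j^{\rm nl}=E_j^d+\chi_jQ_j^d$ are positive. We work in the frame rotating at the synchronous frequency and absorb the frequency offset into the set points $P_j$, so that $\sum_jP_j=0$. With $\delta_{jk}=\delta_j-\delta_k$,
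\begin{equation}
P_j^{\rm el}=\sum_kB_{jk}E_jE_k\sin\delta_{jk},\qquad
Q_j^{\rm el}=-\sum_kB_{jk}E_jE_k\cos\delta_{jk}.
\end{equation}
Throughout, the network is connected, $B_{jk}=B_{kj}\ge0$ for $j\ne k$, and shunts are absent or inductive, $\sum_kB_{jk}\le0$. In particular, $\sum_jQ_j^{\rm el}=-V^\dagger BV\ge0$.

\subsection{Fixed points and the operating point}

Fixed points have $\omega=0$ and are the critical points of the familiar potential (cf.~\cite{Schiffer14,DePersis})
\begin{equation}\label{eq:U}
U=-\tfrac12V^\dagger BV+\sum_j\big[\chi_j^{-1}(E_j-E_j^{\rm nl}\ln E_j)-P_j\delta_j\big].
\end{equation}
Indeed, $\tau_j\dot\omega_j=-\omega_j-\kappa_j\partial_{\delta_j}U$ and $\tau_j\dot E_j=-\chi_jE_j\partial_{E_j}U$. We identify fixed points whose voltages differ by a common phase factor. The Hessian $U''$ is the negative of the reduced Jacobian of Ref.~\cite{BRW}. By Lemma~1 there, a fixed point is linearly stable if $U''$ is positive definite transversally to the common phase shift.

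If $U''$ has a negative direction, the Jacobian of Eq.~\eqref{eq:eom} has a positive eigenvalue, and we call the fixed point \emph{exponentially unstable}. To see this, note that $\sigma$ is an eigenvalue exactly when
\[
U''+\operatorname{diag}\big((\tau_j\sigma^2+\sigma)/\kappa_j,\ \tau_j\sigma/(\chi_jE_j)\big)
\]
is singular. The lowest eigenvalue of this matrix is negative at $\sigma=0$ and positive for large $\sigma$.

An \emph{operating point} is a fixed point $V^\circ$ with $\cos\delta^\circ_{jk}>0$ on every line.

\begin{defn}
The grid is \emph{monostable at} $V^\circ$ if $V^\circ$ is linearly stable and every other fixed point is exponentially unstable.
\end{defn}

Let $Q_j$ be the reactive power at the operating point, and set
\begin{equation}
\begin{gathered}
a_{jk}=B_{jk}E_j^\circ E_k^\circ\cos\delta_{jk}^\circ,\qquad
F_{jk}=B_{jk}E_j^\circ E_k^\circ\sin\delta_{jk}^\circ,\\
\mu_j=E_j^\circ/\chi_j,\qquad s_j=Q_j+iP_j,\qquad
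\ell_j=2\sum_kF_{jk}^2/a_{jk},\qquad \nu_j=\mu_j+|s_j|+\ell_j .
\end{gathered}
\end{equation}
Sums involving $a_{jk}$ or $F_{jk}$ run over lines. Thus $F_{jk}$ is the active line flow and $\mu_j$ is the stiffness of the voltage droop, while $\ell_j$ measures the reactive losses caused by the active flows at node $j$. We use a global and a local index of loading,
\begin{equation}
\gamma=\frac{\sum_j\ell_j}{\sum_j(\mu_j+2Q_j)},\qquad
\varepsilon=\max_j\max\Big\{|s_j|/\mu_j,\ \sqrt{\ell_j/\mu_j}\Big\}.
\end{equation}

As in Ref.~\cite{BRW}, $\Lambda$ is the Laplacian with weights $a_{jk}$. For complex vectors write $\cE(g,h)=\Re g^\dagger\Lambda h$ and $\cE(h)=\sum_{j<k}a_{jk}|h_j-h_k|^2$. For positive weights $w$, let $\lambda_2(w)$ be the second smallest eigenvalue of $\operatorname{diag}(w)^{-1}\Lambda$, and let $\av{\cdot}_w$ be the weighted mean. Then
\begin{equation}\label{eq:gap}
\sum_jw_j|h_j-\av h_w|^2\le\cE(h)/\lambda_2(w).
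\end{equation}
For equal gains and unit voltages, $\lambda_2(\mu)$ is $\chi$ times the algebraic connectivity. The number $\lambda_2(\nu)$ compares line strength with nodal powers, like the generalized short-circuit ratio of Ref.~\cite{Dong}.

\section{Two elementary networks}\label{sec:examples}

\subsection{Two inverters}

Take $B_{12}=b$, no shunts, $\chi_j=E_j^\circ=1$ and $\delta_{12}^\circ=\delta\in(0,\pi/2)$. Then $Q_j=Q=b(1-\cos\delta)$ and $E_j^{\rm nl}=1+Q$. In the variables $E_1=E_2$ and $\delta_{12}$, the Hessian is
\[
\begin{pmatrix}2(1+2Q)&2b\sin\delta\\2b\sin\delta&b\cos\delta\end{pmatrix},
\]
with determinant $2b\cos\delta\,(1+2Q)(1-\gamma)$. The operating point is therefore unstable for $\gamma>1$. Letting $\delta\to0$ at fixed $Q$ gives $\lambda_2(\nu)\to\infty$ and $\gamma\to4Q/(1+2Q)$. With $Q$ slightly above $1/2$, we obtain arbitrarily strong grids that are unstable at a value of $\gamma$ slightly above $1$.

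\subsection{A ring}

Take $N\ge5$ identical inverters on a ring with susceptances $b$, no shunts, $P_j=0$ and $E_j^{\rm nl}=1$. Put $\phi=2\pi/N$, $c=\cos\phi$ and $l_n=2\chi b(1-\cos n\phi)$. The operating point $V^\circ=1$ has $\varepsilon=0$ and $\lambda_2(\mu)=l_1$. For every $b$ there is also a loop-flow state $V_j=Ee^{ij\phi}$ with $l_1E^2=1-E$.

For perturbations $e^{ij\phi}(u_j+i\xi_j)$ of this state, a Fourier transform splits $\chi U''$ into the blocks
\[
\begin{pmatrix}cl_n+2l_1+1/E&iD_n\\-iD_n&cl_n\end{pmatrix},\qquad
D_n^2=l_1l_n(1+c)(1+\cos n\phi).
\]
The block $n=0$ contains the phase shift and one positive eigenvalue. For $n\ne0$ the determinant is at least $l_n(c/E-l_1)$, with equality at $n=1$. Hence the loop flow is stable if
\begin{equation}\label{eq:ring}
\lambda_2(\mu)<c(1+c),
\end{equation}
and unstable above this value. This is an Eckhaus instability~\cite{TB}. The bound tends to $2$ as $N\to\infty$, so every value $\lambda_2(\mu)<2$ occurs in an unloaded grid with several stable states.

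\section{Linear stability of competing fixed points}\label{sec:compare}

\subsection{Coordinates relative to the operating point}

Write a fixed point as $V_j=V_j^\circ Z_j$ with $Z_j=R_je^{i\theta_j}$, and take $\theta_{jk}=\theta_j-\theta_k$ in $(-\pi,\pi]$. We drop node indices in sums. Define
\[
(\cD\zeta)_j=\sum_kF_{jk}(\zeta_j-\zeta_k),\qquad
\cM(\zeta)=-\Re\sum\bar\zeta\,i\cD\zeta=2\sum_{j<k}F_{jk}\Im(\zeta_j\bar\zeta_k).
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:D}
\sum|h|\,|\cD\zeta|\le\Big(\cE(\zeta)\sum\ell|h|^2\Big)^{1/2}.
\end{equation}
For every vector $\zeta$ we have $-\bar V_j^\circ\sum_kB_{jk}V_k^\circ\zeta_k=(\Lambda\zeta-i\cD\zeta+s\zeta)_j$. At a fixed point, $-\bar V_j(BV)_j=Q_j^{\rm el}+iP_j=s_j+\mu_j(1-R_j)$. Therefore
\begin{equation}\label{eq:fp}
\Lambda Z=\frac{\mu(1-R)+s(1-R^2)}{\bar Z}+i\cD Z .
\end{equation}
Testing with $Z$ yields
\begin{equation}\label{eq:balance}
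\cE(Z)+\cM(Z)=\sum\big[\mu(1-R)+Q(1-R^2)\big].
\end{equation}
Since the total reactive power is nonnegative at both fixed points,
\begin{equation}\label{eq:meanR}
\sum Q\ge0,\qquad\sum\mu R\le\sum(\mu+Q).
\end{equation}

Up to a constant, the nodal terms of Eq.~\eqref{eq:U} are $\mu|Z|-\Re[(\mu+\bar s)\log Z]$. The second derivative of $U$ along $Z+t\zeta$ is thus
\begin{equation}\label{eq:H}
H(\zeta)=\cE(\zeta)+\cM(\zeta)+\sum\Big[Q|\zeta|^2+\mu R\Big(\Im\frac\zeta Z\Big)^2+\Re\Big((\mu+\bar s)\frac{\zeta^2}{Z^2}\Big)\Big].
\end{equation}
At a fixed point this form is congruent to $U''$.

\begin{lemma}\label{lem:local}
The operating point is linearly stable if $\cE(u)+\sum(\mu+2Q-\ell)u^2>0$ for all real $u\ne0$.
\end{lemma}
\begin{proof}
At $Z=1$,
\[
H(u+i\xi)=\cE(u)+\cE(\xi)+\sum(\mu+2Q)u^2+2\sum u\,\cD\xi .
\]
By Eq.~\eqref{eq:D}, the last term is at least $-\cE(\xi)-\sum\ell u^2$. So $H>0$ if $u\ne0$. If $u=0$, then $H=\cE(\xi)$, which vanishes only for constant $\xi$.
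\end{proof}

\subsection{The comparison inequality}

We call a fixed point other than $V^\circ$ a \emph{competitor} if $H\ge0$ there. To prove monostability we must exclude competitors. Set
\[
\cE=\cE(Z),\qquad A=\sum\mu\frac{(1-R)^2}R,\qquad T=\sum_{j<k}a_{jk}R_jR_k\,\theta_{jk}\sin\theta_{jk}.
\]
Since $\theta\sin\theta\le2(1-\cos\theta)$ on $[-\pi,\pi]$, we have
\begin{equation}\label{eq:T}
0\le T\le\cE-\cE(R).
\end{equation}

\begin{lemma}\label{lem:compare}
A competitor satisfies, for every $m\in\mathbb C$,
\begin{equation}\label{eq:compare}
\sum(\mu+2Q)\frac{(1-R)^2}R\le T+\sum\ell|Z-m|^2 .
\end{equation}
\end{lemma}
\begin{proof}
For $c\in\{1,i\}$ take $\zeta_c=c(1-R/2)-\bar c\,Re^{2i\theta}/2$. Equivalently,
\[
\zeta_ce^{-i\theta}=(1-R)\Re(ce^{-i\theta})+i\Im(ce^{-i\theta}).
\]
The form $\cE+\cM$ is Hermitian, so its mixed terms cancel in $H(\zeta_1)+H(\zeta_i)$. Line $jk$ contributes
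\[
a_{jk}\big[(R_j-R_k)^2+2R_jR_k\sin^2\theta_{jk}\big]+F_{jk}R_jR_k\sin2\theta_{jk},
\]
and each node contributes
\[
Q\big[1+(1-R)^2\big]+\frac\mu R+(\mu+Q)\frac{R-2}R .
\]
We subtract the left-hand side of Eq.~\eqref{eq:balance} and add its right-hand side. Then $H(\zeta_1)+H(\zeta_i)\ge0$ becomes
\[
\sum(\mu+2Q)\frac{(1-R)^2}R\le2\sum_{j<k}R_jR_k(1-\cos\theta_{jk})(a_{jk}\cos\theta_{jk}-F_{jk}\sin\theta_{jk}).
\]
On each line, $2|F\sin\theta|(1-\cos\theta)\le a(1-\cos\theta)^2+(F^2/a)\sin^2\theta$. The right-hand side is therefore at most $\sum_{j<k}(a_{jk}+F_{jk}^2/a_{jk})R_jR_k\sin^2\theta_{jk}$. For the first part use $\sin^2\theta\le\theta\sin\theta$. For the second use $R_jR_k\sin^2\theta_{jk}\le|Z_j-Z_k|^2\le2|Z_j-m|^2+2|Z_k-m|^2$.
\end{proof}

If all $\mu_j+2Q_j$ are positive, every competitor has $\cE>0$. Otherwise $Z$ is constant, and the lemma with $m=Z$ gives $R=1$.

\section{Conditions for monostability}\label{sec:main}

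In the proofs below we choose the unit of power so that $\sum\mu=1$.

\subsection{Strong grids up to the loading limit}

\begin{thm}\label{thm:load}
For every $\gamma_0<1$ there is a number $\lambda_0$, depending only on $\gamma_0$, with the following property. If an operating point satisfies
\[
\tfrac12\le E_j^\circ/E_j^{\rm nl}\le\tfrac43\ \text{ for all }j,\qquad\gamma\le\gamma_0,\qquad\lambda_2(\nu)\ge\lambda_0,
\]
then the grid is monostable at this point. The statement is false for every $\gamma_0>1$.
\end{thm}

\begin{proof}
The last claim follows from the two-inverter example. For the first, note that the voltage band is equivalent to $-\mu/4\le Q\le\mu$. Put $q=\sum Q\in[0,1]$ and $\eta=\lambda_2(\nu)^{-1/2}$, and note that $\sum\ell\le3$.

The weights $w=\mu+2Q-\ell$ satisfy $\sum w\ge1-\gamma_0$, $\sum|w|\le6$ and $|w|\le2\nu$. With $u_0=\av u_\nu$, Eq.~\eqref{eq:gap} gives
\[
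\sum wu^2\ge(1-\gamma_0)u_0^2-7\eta|u_0|\cE(u)^{1/2}-2\eta^2\cE(u).
\]
So Lemma~\ref{lem:local} applies for small $\eta$.

It remains to exclude a sequence of grids, of any sizes, with $\eta\to0$ and a competitor in each. Rotate each competitor so that $m=\av Z_\nu\ge0$, and put $d=|Z-m|$. Then $|R-m|\le d$ and
\begin{equation}\label{eq:small}
\sum\nu d^2\le\eta^2\cE .
\end{equation}
All $O(\cdot)$ bounds below are uniform along the sequence.

\emph{Step 1: a priori bounds.} Lemma~\ref{lem:compare} gives $A\le3\cE$ for small $\eta$. The mean $R_0=\sum\mu R$ satisfies $R_0\le2$ by Eq.~\eqref{eq:meanR}. By Cauchy--Schwarz, $|R_0-m|\le\eta\sqrt\cE$ and $(1-R_0)^2\le AR_0$. Hence
\begin{equation}\label{eq:apriori}
(1-m)^2+\sum\mu(1-R)^2=O(\cE).
\end{equation}
Moreover, $\sum(\mu+\ell)R^2=O(1+\eta^2\cE)$, so Eqs.~\eqref{eq:D} and \eqref{eq:balance} give $\cE=O(1)$. Now $(1-R_0)^2\le3\cE R_0$ keeps $R_0$ away from zero. Passing to a subsequence, $m\to m_0\in(0,2]$.

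\emph{Step 2: isolating the low-voltage nodes.} Let $g$ be a vector with $|g|=O(\min\{1,d\})$, so that $(1+R)|g|=O(d)$. Testing Eq.~\eqref{eq:fp} with $gZ$ gives
\begin{equation}\label{eq:test}
\cE(gZ,Z)=(1-m^2)\sum P\Im g+O(\eta\cE).
\end{equation}
Indeed, the terms with $\mu$ and $Q$ are $O(\sum\mu d|1-R|)$, and replacing $R^2$ by $m^2$ in the term with $P$ costs $O(\sum\nu d^2)$. These errors and the term with $\cD$ are bounded by Eqs.~\eqref{eq:D}, \eqref{eq:small} and \eqref{eq:apriori}.

Let $k_r(R)$ equal $1$ for $R\le r$, vanish for $R\ge2r$, and be linear in between. Fix $0<r<m_0/8$ and define
\[
Y=\sum P\Im Z,\qquad\Gamma=\Re\sum(\mu+\bar s)\frac{k_r}Z .
\]
The choice $g=1-m(1-k_r)/Z$ is admissible, with constants depending on $r$, and $g=(Z-m)/m+O_r(d^2)$. For this choice the left-hand side of Eq.~\eqref{eq:test} is $\cE+m\,\cE(k_r,Z)$. By Eq.~\eqref{eq:small}, the nodes with $R\le m_0/2$ have total $\nu$-weight $O(\eta^2\cE)$. Testing Eq.~\eqref{eq:fp} with $k_r$ thus gives $\cE(k_r,Z)=\Gamma+O(\eta\cE)$. Consequently,
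\begin{equation}\label{eq:force}
\cE+m\Gamma=\frac{1-m^2}m\,Y+O_r(\eta\cE).
\end{equation}

\emph{Step 3: stability makes $\Gamma$ negligible.} Put $\alpha=k_{m_0/4}(R)$ and $b=k_r(R)Z$, so that $\alpha b=b$. Let $\Pi=\min\{1,2r/R\}Z$ be the projection of $Z$ onto the disc of radius $2r$. Then $b$ is a $2$-Lipschitz function of $\Pi$. A projection onto a convex set satisfies $|\Pi_j-\Pi_k|^2\le\Re[\overline{(\Pi_j-\Pi_k)}(Z_j-Z_k)]$. Equation~\eqref{eq:test} with the real vector $g=\min\{1,2r/R\}-2r/m$ therefore yields
\[
\cE(b)\le4\cE(\Pi,Z)=\frac{8r}m\,\cE+O_r(\eta\cE).
\]
Also $\cE(\alpha)\le16\cE/m_0^2$, and $1/R\le2+(1-R)^2/R$ gives $\sum\mu\alpha^2/R\le A+O(\eta^2\cE)$. In Eq.~\eqref{eq:H} we bound $R(\Im(\zeta/Z))^2$ by $|\zeta|^2/R$. For real $|t|\le1$ we find
\[
0\le H(t\alpha+b)+H(it\alpha-ib)\le2t^2\big(\cE(\alpha)+A\big)+2\cE(b)+4t\Gamma+O(\eta\cE).
\]
The choices $t=\pm\sqrt r$ give $|\Gamma|\le O(\sqrt r\,\cE)+O_r(\eta\cE)$, where the first constant does not depend on $r$. We divide Eq.~\eqref{eq:force} by $\cE$, pass to the limit along the sequence, and then let $r\to0$. The result is
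\begin{equation}\label{eq:ratio}
\frac{(1-m^2)Y}{m\,\cE}\longrightarrow1 .
\end{equation}

\emph{Step 4: the competitor has a lower voltage.} Since $Y=\sum_{j<k}F_{jk}\Im(Z_j-Z_k)$, Cauchy--Schwarz gives
\[
p:=Y^2/\cE\le\tfrac14\sum\ell\le\tfrac14\gamma_0(1+2q).
\]
By Eq.~\eqref{eq:ratio}, eventually $m\ne1$, and
\[
Y=(1+o(1))\,p\,\frac{1-m^2}m,\qquad\cE=(1+o(1))\,p\,\frac{(1-m^2)^2}{m^2}.
\]
In particular, $\sqrt\cE=O(|1-m|)$. In Eq.~\eqref{eq:balance} we have $\cM(Z)=2mY+\cM(Z-m)=2mY+O(\eta\cE)$, and the right-hand side is $1-m+q(1-m^2)+O(\eta\sqrt\cE)$. Divide by $1-m$ and pass to a subsequence with $p\to p_0$ and $q\to q_0$. This gives
\begin{equation}\label{eq:nose}
p_0\,\frac{(1+m_0)(1+m_0^2)}{m_0^2}=1+q_0(1+m_0).
\end{equation}
For $1\le m_0\le2$ the fraction is at most $4$. The left-hand side would then be at most $\gamma_0(1+2q_0)$ and the right-hand side at least $1+2q_0$. Hence $m_0<1$.

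\emph{Step 5: a negative direction.} Let $G$ have the direction of $Z-m$ and modulus $\max\{0,\min\{d,m_0/2-d\}\}$. This is a $1$-Lipschitz function of $Z$. It eventually vanishes for $R\le m_0/4$, and $G/Z=(Z-m)/m+O(d^2)$. Write $H(\cdot,\cdot)$ for the bilinear form of $H$. Equations~\eqref{eq:fp}, \eqref{eq:balance} and \eqref{eq:H} give
\begin{align*}
H(Z)&=\sum(2\mu+2Q-\mu R)=2+2q-m+o(1),\\
H(Z,G)&=\Re\sum(2\mu+2\bar s-\mu R)\frac GZ=\frac{2Y}m+o(1),\\
H(G)&\le\cE+o(1).
\end{align*}
The number $\beta=2Y/(m\cE)$ is bounded, by Eq.~\eqref{eq:ratio} and $m_0<1$. Using Eq.~\eqref{eq:nose},
\[
\limsup H(Z-\beta G)\le2+2q_0-m_0-\frac{4p_0}{m_0^2}
=-\frac{(1-m_0)(2+m_0-m_0^3)}{(1+m_0)(1+m_0^2)}-2q_0\frac{1-m_0^2}{1+m_0^2}<0 .
\]
This contradicts $H\ge0$.
\end{proof}

\subsection{The critical product of droop gain and connectivity}

Theorem~\ref{thm:load} allows the ratios $|P_j|/\mu_j$ to be arbitrarily large, but it gives no value for $\lambda_0$. For moderate loading we can quantify the required coupling.

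\begin{thm}\label{thm:two}
There is an absolute constant $C$ such that a grid is monostable at an operating point with $\varepsilon\le1/20$ if
\begin{itemize}
\item[I.] $\lambda_2(\mu)\ge10$, or
\item[II.] $\lambda_2(\mu)>2+C\varepsilon$.
\end{itemize}
The number $2$ cannot be lowered, even for $\varepsilon=0$.
\end{thm}

\begin{proof}
Sharpness follows from Eq.~\eqref{eq:ring}. Lemma~\ref{lem:local} applies because $\mu+2Q-\ell>0$. Suppose that there is a competitor. Write $\av\cdot=\av\cdot_\mu$ and rotate so that $m=\av Z\ge0$. Put
\[
d=|Z-m|,\qquad\cV=\av{d^2}\le\cE/\lambda_2(\mu),\qquad f=(1-R)/R .
\]
Equation~\eqref{eq:meanR} gives $m\le\av R\le1+\varepsilon$, and Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:AT}
(1-2\varepsilon)A\le T+\varepsilon^2\cV .
\end{equation}
By Eqs.~\eqref{eq:D} and \eqref{eq:fp}, there is an error vector $\Delta$ such that, for every vector $h$,
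\begin{equation}\label{eq:err}
\Lambda Z=\mu fe^{i\theta}+\Delta,\qquad
\sum|h||\Delta|\le\varepsilon\av{|hf|(1+R)}+\varepsilon\sqrt{\cE\av{|h|^2}} .
\end{equation}

\medskip\noindent\emph{Criterion I.} Define
\[
(\Phi,k)=\begin{cases}\big(\tfrac54(Z-m),\ \tfrac54\big),&m\le\tfrac12,\\[2pt]
\big(\tfrac12(Z-m)+Z-R,\ \tfrac12+\tfrac{2R}{R+m}\big),&m>\tfrac12 .\end{cases}
\]
Since $d\ge(R+m)|\sin(\theta/2)|$, we have $|\Phi|\le kd$, and $k\le5/2$. Equation~\eqref{eq:T} and $\cE(R,Z)\le\cE(R)+\cE/4$ show that $\cE(\Phi,Z)\ge T+\cE/4$ in both cases. With $c=(21+R)/20$, Eqs.~\eqref{eq:AT} and \eqref{eq:err} give
\begin{equation}\label{eq:ten}
\tfrac14\cE+0.9A\le\av{ck|f|d}+\tfrac18\sqrt{\cE\cV}+\tfrac1{400}\cV .
\end{equation}
We claim that at every node
\begin{equation}\label{eq:point}
ck|1-R|d\le0.9(1-R)^2+2Rd^2 .
\end{equation}

For $R\ge3$ this follows from $ck\le2(R-1.05)\le2d$.

For $1/4\le R\le3$ it suffices that $(ck)^2\le7.2R$. Here $c\le\frac{17}8\sqrt R$, which settles $m\le1/2$. For $m>1/2$ we have $k\le\frac12+4R/(2R+1)$. The quantity $4c\sqrt R/(2R+1)$ is at most $1.1\sqrt2$ for $R\le1$ and at most $1.6$ for $1\le R\le3$. Thus $ck\le2.67\sqrt R$, which suffices.

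For $R\le1/4$ use $c\le17/16$ and $2d^2\ge3d-9/8$. It remains to show that
\[
0.9(1-R)^2+R(3d-\tfrac98)-\tfrac{17}{16}k(1-R)d\ge0 .
\]
This expression is affine in $d\in[0,R+m]$ and positive at $d=0$. For $m\le1/2$ it is enough to check $d=R+1/2$. For $m>1/2$ its value at $d=R+m$ is affine in $m$, so it is enough to check $m=1/2$ and $m=1.05$. The three resulting polynomials are bounded below by
\[
0.23-2.09R+5.2R^2,\qquad0.63-3.82R+6.5R^2,\qquad0.34-1.88R+6.5R^2 .
\]
All have negative discriminant, which proves Eq.~\eqref{eq:point}.

Dividing Eq.~\eqref{eq:point} by $R$ and inserting it in Eq.~\eqref{eq:ten} gives $\cE/4\le2.0025\,\cV+\sqrt{\cE\cV}/8$. If $\cV\le\cE/10$, the right-hand side is below $0.24\,\cE$, a contradiction.

\medskip\noindent\emph{Criterion II.} By criterion I, and by enlarging $C$, we may assume that $\varepsilon$ is below any fixed absolute constant. We may also assume $\cV\le\cE/2$. We will show that $\cE\le(2+O(\varepsilon))\cV$, with absolute constants.

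\emph{Step 1: moment identities.} Equation~\eqref{eq:AT} gives $A=O(\cE)$, and then $\av{(1-R)^2}\le\cV+A\av R=O(\cE)$. The factor $|f|(1+R)$ equals $2|1-R|+(1-R)^2/R$ for $R<1$, and it is at most $2|1-R|$ otherwise. Since $d$ is bounded where $R<1$, Eq.~\eqref{eq:err} implies
\begin{equation}\label{eq:err2}
\sum|h||\Delta|=O(\varepsilon\cE)\qquad\text{whenever }|h|\le d+|1-R|.
\end{equation}
Testing with $Z-m$, $R-1$ and the constant $1-m$ gives, up to errors $O(\varepsilon\cE)$,
\begin{equation}\label{eq:moments}
\cE\simeq X:=\av{f(R-m\cos\theta)},\qquad
\cE(R,Z)\simeq-\av{f(1-R)\cos\theta},\qquad
(1-m)\av{f\cos\theta}\simeq0 .
\end{equation}
Define $y=1+A/X$ and $\rho=-\av{f(1-R)\cos\theta}/X$. Then $|\rho|\le y-1$.

\emph{Step 2: a bound from active power balance.} For $|r|<1$ let
\[
n(\theta)=1+r^2-2r\cos\theta,\qquad w(\theta)=r^2\sin^2\theta/n(\theta).
\]
We have $0\le w\le r^2$, and the mean of $w$ over the circle is $r^2/2$ by the Poisson formula. Hence $b(\theta)=\int_0^\theta(w-r^2/2)$ is periodic, vanishes at $0$ and $\pi$, and satisfies $|b(\theta)|\le|\sin\theta|$.

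Parametrize the straight segment from $Z_k$ to $Z_j$ at constant speed over $[0,1]$. Along it, $R^2\theta'$ has the constant value $I=R_jR_k\sin\theta_{jk}$. Completing a square gives
\[
(1+r^2)R'^2-2rR'\Re Z'=nR'^2+2r\sin\theta\,RR'\theta'\ge-Iw(\theta)\theta' .
\]
Since $\int R'^2=|Z_j-Z_k|^2-I\theta_{jk}$, integration yields
\[
(1+\tfrac{r^2}2)I\theta_{jk}\le(1+r^2)|Z_j-Z_k|^2-2r(R_j-R_k)\Re(Z_j-Z_k)+I\,[b(\theta_j)-b(\theta_k)].
\]
By continuity this also holds when the segment passes through zero. Multiply by $a_{jk}$ and sum over the lines. The last terms add up to $\sum b(\theta)\Im(\bar Z\Lambda Z)=\sum b(\theta)\Im(\bar Z\Delta)$. This is $O(\varepsilon\cE)$ by Eq.~\eqref{eq:err2}, because $R|b(\theta)|\le d$. Using Eqs.~\eqref{eq:AT} and \eqref{eq:moments}, and both signs of $r$, we obtain
\begin{equation}\label{eq:r}
2r|\rho|\le2-y+\tfrac12r^2(3-y)+O(\varepsilon),\qquad0\le r\le1 .
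\end{equation}
In particular, $1\le y\le2+O(\varepsilon)$. We claim that
\begin{equation}\label{eq:key}
(y+2)(1-\rho^2)-y^2\ge-O(\varepsilon).
\end{equation}
Let $J=y^2+y-4$. If $J\le0$, then $|\rho|\le y-1$ bounds the left-hand side below by $-yJ\ge0$. If $J>0$, then $y>3/2$, and Eq.~\eqref{eq:r} at $r=1$ gives $2|\rho|<3-y$. We may thus take $r=2|\rho|/(3-y)$ and find $2\rho^2\le(2-y)(3-y)+O(\varepsilon)$. The left-hand side of Eq.~\eqref{eq:key} is then at least $(2-y)J/2-O(\varepsilon)\ge-O(\varepsilon)$. This proves the claim. It follows that the numbers $R_\pm=(1\pm\rho)/y$ are bounded away from zero.

\emph{Step 3: a lower bound on the variance.} Put $\pi_\pm=(1\pm\cos\theta)/2$ and
\[
\cV_\pm=\av{\pi_\pm(R\mp m)^2},\qquad X_\pm=\av{\pi_\pm f(R\mp m)},\qquad A_\pm=\av{\pi_\pm f(1-R)}.
\]
Then $\cV_++\cV_-=\cV$, $X_++X_-=X$ and $2A_\pm=yX(1-R_\pm)$. Moreover,
\begin{equation}\label{eq:pm}
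2(X_\pm+A_\pm)=(1\mp m)yX\pm(1-m^2)\av{f\cos\theta}=(1\mp m)yX+O(\varepsilon X).
\end{equation}
For $v\ge1$ and $z=1\mp m$, comparing powers of $1-R$ verifies the identity
\[
R(R\mp m)^2-(1-R)\big[\beta_1(R\mp m)-\beta_2(1-R)\big]=(R-1+z/v)^2(R+v^2-1),
\]
where $\beta_1=2(v-1)-z(1-v^{-2})$ and $\beta_2=(v-1)^2(1-z/v^2)$. The right-hand side is nonnegative, so $\cV_\pm\ge\beta_1X_\pm-\beta_2A_\pm$. If $X_\pm>0$, then $A_\pm>0$ and we take $v=1+X_\pm/A_\pm$. With Eq.~\eqref{eq:pm},
\[
\cV_\pm\ge\frac{X_\pm^2}{A_\pm}\Big(1-\frac zv\Big)=\frac{X_\pm^2}{A_\pm}\big(R_\pm+O(\varepsilon)\big).
\]
Thus $X_\pm\le(1+O(\varepsilon))\sqrt{\cV_\pm A_\pm/R_\pm}$, which is trivially true if $X_\pm\le0$. By Cauchy--Schwarz,
\[
X^2\le(1+O(\varepsilon))\,\cV\Big(\frac{A_+}{R_+}+\frac{A_-}{R_-}\Big)
=(1+O(\varepsilon))\,\cV X\Big(\frac{y^2}{1-\rho^2}-y\Big).
\]
The last bracket is at most $2+O(\varepsilon)$ by Eq.~\eqref{eq:key}. Hence $\lambda_2(\mu)\le\cE/\cV\le2+O(\varepsilon)$.
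\end{proof}

\section{Convergence to the operating point}\label{sec:dyn}

We say that a trajectory \emph{slips} if some phase difference, followed continuously in $\mathbb R$, is unbounded as $t\to\infty$.

\begin{thm}\label{thm:dyn}
The following hold for all positive $\kappa_j$ and $\tau_j$.
\begin{itemize}
\item[I.] In a grid that is monostable at $V^\circ$, the trajectory of almost every initial state either converges to $V^\circ$ or slips.
\item[II.] If $P=0$, no trajectory slips.
\item[III.] If a grid has finitely many fixed points at $P=0$, then no trajectory slips for sufficiently small $|P|$. For a given graph, shunts and no-load voltages, this finiteness holds for almost all line susceptances and gains $\chi_j$.
\end{itemize}
\end{thm}

\begin{proof}
At a node of largest voltage, $Q_j^{\rm el}\ge0$. Hence $\limsup\max_jE_j\le\max_jE_j^{\rm nl}$. Then $|Q_j^{\rm el}|=O(E_j)$, so small voltages increase. Every trajectory therefore exists for all $t\ge0$ and eventually stays in a set $\mathcal K$ on which $\omega$ and $\ln E$ are bounded. We can use the same $\mathcal K$ for all $|P|\le1$. Consider
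\[
W=U+\sum_j\frac{\tau_j\omega_j^2}{2\kappa_j}+\beta\,\omega\cdot\partial_\delta U .
\]
On $\mathcal K$, with $S=|\omega|+|\nabla U|$,
\[
\dot W=-\sum_j\Big[\frac{\omega_j^2}{\kappa_j}+\frac{\chi_jE_j}{\tau_j}(\partial_{E_j}U)^2+\frac{\beta\kappa_j}{\tau_j}(\partial_{\delta_j}U)^2\Big]+O(\beta|\omega|S).
\]
For small $\beta>0$ this gives $\dot W\le-cS^2$, with $c>0$ uniform in $|P|\le1$. Both $|\nabla W|$ and the speed of the trajectory are $O(S)$.

We use \L ojasiewicz's convergence argument in the form of Ref.~\cite{AMA}, Theorem~2.2 and its proof. Suppose that $W$ is analytic, that $\dot W\le-c'|\nabla W||\dot x|$ for some $c'>0$, and that $\dot W=0$ implies $\dot x=0$. Then the curve $x(t)$ converges if it has an accumulation point. For $P=0$, $W$ is periodic in the angles, and this local argument applies on the torus, where $\mathcal K$ is compact. This proves II.

For general $P$, the sum $\sum_j(\delta_j+\tau_j\omega_j)/\kappa_j$ is conserved. A trajectory that does not slip is therefore bounded and converges to a fixed point. Each exponentially unstable fixed point has a neighborhood such that all orbits remaining in it lie on a center-stable manifold of positive codimension (Ref.~\cite{Shub}, Theorem~III.7). Countably many such neighborhoods cover these fixed points. The preimages of the corresponding manifolds under the flow at integer times form a null set. This proves I.

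For III, consider states modulo $2\pi$ and the common phase shift. Choose small disjoint closed balls around the fixed points of the grid with $P=0$. Choose a smooth $\mathbb R^N$-valued function $\vartheta$ on this quotient that agrees on each ball with a branch of $(\delta_j-\delta_1)_j$. Along a trajectory, put $\psi_j=\delta_j-\delta_1-\vartheta_j$. Then $\dot\psi$ vanishes in the balls and is bounded on $\mathcal K$. The function $W+P\cdot\psi$ is periodic, hence bounded on $\mathcal K$. Its derivative is nonpositive in the balls. Outside them, $S$ is bounded away from zero for small $|P|$, so the derivative is below a negative constant. The total time spent outside the balls is thus finite. Hence $\psi$ is bounded and the trajectory does not slip.

Finally, for $P=0$ normalize $V_1>0$ and let $\mathbf b$ collect the line susceptances and the numbers $1/\chi_j$. The pairs $(\mathbf b,V)$ with $V$ a fixed point form a semialgebraic set. Suppose that its fibers are infinite over a set of positive measure. A $C^1$ cell decomposition (Ref.~\cite{vdD}, Chap.~7) then gives a family $V(t,\mathbf b)$ of fixed points, for $\mathbf b$ in an open set, with $\partial_tV\ne0$. The critical value $U(V(t,\mathbf b),\mathbf b)$ does not depend on $t$. Neither do its derivatives with respect to $\mathbf b$, which are $|V_j-V_k|^2/2$ on the lines and $E_j-E_j^{\rm nl}\ln E_j$ at the nodes. By continuity and connectedness, $V$ does not depend on $t$, a contradiction.
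\end{proof}

\begin{corr}
Consider a grid without shunts and with $E_j^{\rm nl}=1$, and suppose that the second smallest eigenvalue of $-\operatorname{diag}(\chi)B$ exceeds $2$. For $P=0$, almost every trajectory converges to $V^\circ=1$. For almost all such grids, almost every trajectory converges to an operating point near $V^\circ$ when $|P|$ is sufficiently small.
\end{corr}
\begin{proof}
At $P=0$ we have $\varepsilon=0$ and $\lambda_2(\mu)>2$. By the proof of Lemma~\ref{lem:local} the operating point is nondegenerate, so it continues smoothly in $P$. Criterion II of Theorem~\ref{thm:two} remains valid for small $|P|$, and Theorem~\ref{thm:dyn} applies.
\end{proof}

\section{Conclusion and Discussion}

For lossless grids without capacitive shunts, data of the operating point alone can certify that conventional droop control has no other stable fixed point. The conditions are uniform over all network sizes and topologies. They cannot be improved at either end of the loading range: two inverters attain the limit $\gamma=1$, and long rings approach the threshold $\lambda_2(\mu)=2$.

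The reactive droop gain thus has two roles. Large gains bring a loaded grid closer to voltage collapse, which leads to the upper bounds of Ref.~\cite{BRW}. Small gains make the voltages stiff enough to sustain loop flows, and Theorem~\ref{thm:two} supplies a lower bound that prevents this. For $\chi=0.05$ and unit voltages, the thresholds $2$ and $10$ correspond to algebraic connectivities of $40$ and $200$ per unit. The criteria therefore concern electrically compact systems such as microgrids.

Several questions remain open. We assumed that an operating point exists, and we did not compute $\lambda_0$ or $C$. The range of active power in which we exclude slipping depends on the grid and on its gains, so we have not proved almost global convergence throughout the range of Theorems~\ref{thm:load} and \ref{thm:two}. Finally, general ohmic losses destroy the potential structure on which the proofs rely.

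\end{document}
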